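# Linear Causal Bandits Tolerate Model Deviations in Up to Half of the Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust causal bandit, a learner seeks the best intervention in a linear structural equation model (SEM) whose weights are perturbed over time, with a separate deviation budget at each node. Known regret bounds are linear in this budget, so they are vacuous once a node deviates in a constant fraction of the rounds. This paper determines how frequent the deviations can be. Each node may deviate in a fraction $\alpha$ of the rounds, adaptively and in concert with the others, so that no round needs to follow the nominal model. For bounded noise with a mildly regular density, the minimax regret relative to the nominal model over $T$ rounds is $\Theta(T/\log T)$ for $0<\alpha<1/2$ and $\Theta(T)$ for $\alpha\ge1/2$. The threshold does not depend on the size, degree or depth of the graph, and the upper bound requires neither the graph nor the noise distributions. Given the graph, or a lower bound on its edge weights, the regret below the threshold is $O(\log T)$ on each fixed instance. It is $\tilde O(\sqrt T)$ in the worst case when the noise densities have a jump, as uniform densities do. The results for unknown graphs rest on a new identifiability theorem: the causal order of $N$ variables can be recovered from $O(\log N)$ samples under arbitrary bounded fluctuations of the weights. For Gaussian noise and an unknown graph of in-degree $d$, the threshold falls to at most $1/d$.

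## 1. Motivation and Overview

Causal bandits (CBs) model sequential experiments on a system of interacting variables [3]. Each intervention is an arm, and the value of one designated node is the reward. In a linear SEM with soft interventions, exponentially many arms share a few mechanisms, and the learner can estimate the mechanisms instead of the arms [4].

**Motivation.** Yan, Mukherjee, Varıcı and Tajer [1] asked how much fluctuation of these mechanisms a learner can withstand. They gave every node its own budget $C$, measured either by the number of deviations or by their total size. For both measures they proved regret of order $\sqrt T+C$, up to logarithmic and graph-dependent factors, and a lower bound linear in $C$. This suggests that learning stops when $C$ is proportional to $T$.

Their lower bound, however, spends the whole budget in the first rounds. It does not cover a system whose components malfunction at a steady rate. Because the budgets are per node, such a system can look very different from its nominal model. If three nodes take turns deviating, each is nominal two thirds of the time, yet the nominal system is never observed.

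**Objectives.** We address three questions. (1) Up to what deviation frequency can the best nominal intervention be learned? (2) What is the optimal regret below that frequency? (3) Does the answer depend on knowing the graph?

**Contribution & key observations.** Let every node deviate in at most $C+\alpha t$ of the first $t$ rounds, for all $t$. Our main result (Theorem 12) is that, for fixed model parameters,

$$\text{minimax regret}=\begin{cases}\Theta(T/\log T), & 0<\alpha<1/2,\\ \Theta(T), & \alpha\ge 1/2.\end{cases}$$

The upper bound holds when neither the graph nor the noise distributions are known. The lower bound holds when both are known. Four further results complete the picture.

- *Rough noise removes the cost of steady deviations.* On a known graph, the rate is governed by the decay of the noise characteristic functions. Decay of order $|\omega|^{-p}$ gives regret $\tilde O(C+T^{1-1/(2p)})$, and this exponent is optimal. For uniform noise, which is used in the experiments of [1], the regret is $\tilde O(C+\sqrt T)$ even when every node deviates 49% of the time.
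- *The two deviation measures differ.* If the total size of the deviations may grow at any positive rate, the regret is linear.
- *The causal order survives arbitrary fluctuations.* Sinks can be recognized from the complex zeros of the noise moment generating functions, however the weights vary and however they depend on one another.
- *Gaussian noise is fragile.* With Gaussian noise and an unknown graph, the regret is already linear at $\alpha=1/d$.

**Related literature.** The bound of [1] was improved in its graph dependence in [2], and it remains linear in the budget. Unknown graphs were studied in [5] for time-invariant models, and corrupted rewards with mediator feedback in [6]. In corrupted linear bandits the regret is also linear in the budget [7]. Under Huber-type contamination, arms can only be compared up to a non-vanishing bias [8].

We avoid this bias because a deviation changes the weights but leaves the noise intact. The same principle underlies consistent mean estimation under *mean-shift contamination* by Fourier methods, developed by Cai and Jin [9], Kotekal and Gao [10], and Diakonikolas, Iakovidis, Kane and Liu [11]. In particular, [10] finds a threshold of one half for a Gaussian location, and [11] relates the sample complexity to the characteristic function of a known noise law. Our lower bound follows their Fourier-matching scheme, with moment matching by duality as in [18]. In our problem the noise law is unknown, and the covariates are themselves corrupted by upstream deviations that can be coordinated with those of the response.

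Maximizing the modulus of the empirical characteristic function of regression residuals goes back to Chambers and Heathcote [12]. We analyze this estimator at a data-driven frequency that grows with the sample size. Fourier methods for mixtures of regressions appear in [13]. Consistent regression is also known when outliers are independent of the covariates [14], which weight deviations are not.

Non-Gaussian noise identifies a linear SEM with fixed weights [15]. Huang, Zhang, Gong and Glymour [16] prove identifiability when each weight follows its own autoregressive process. Our order recovery theorem assumes no model for the weights.

**Notations.** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $[A]_i$ for the $i$-th column of $A$. The imaginary unit is $\mathrm i$, and logarithms are natural. A vector is $k$-sparse if it has at most $k$ non-zero entries.

## 2. Causal Bandit Model

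**Causal graphical model.** Let $\mathcal G$ be a directed acyclic graph on $[N]$ with in-degree at most $d$ and no directed path longer than $L$. The parents of node $i$ are $\mathrm{pa}(i)$. The nominal model is

$$X=B^\top X+\epsilon, \tag{1}$$

where $B$ is supported on the edges of $\mathcal G$.

The noise variables are independent across nodes and rounds. As in [1], they are bounded and have known means $\nu_i$. We scale them so that $|\epsilon_i|\le1$. Their laws are unknown, except that their characteristic functions satisfy

$$|\varphi_i(\omega)|\le(1+\sigma^2\omega^2)^{-1/2}\qquad\text{for all }\omega\in\mathbb R, \tag{2}$$

with a known $\sigma>0$.

Every density of bounded variation satisfies (2) for some $\sigma$. Indeed, its variance is positive, $|\varphi_i|<1$ away from zero, and $|\varphi_i(\omega)|=O(1/|\omega|)$. A uniform law on an interval of length one satisfies (2) with $\sigma=1/\sqrt{12}$. Conversely, (2) implies $\mathrm{Var}(\epsilon_i)\ge\sigma^2$, and by Plancherel's theorem $\epsilon_i$ has a density $f_i$ with $\int f_i^2\le1/(2\sigma)$.

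**Intervention model.** An intervention is a set $a\in\mathcal A=2^{[N]}$. It replaces $B$ by the matrix $B_a$, whose $i$-th column is $[B^*]_i$ if $i\in a$ and $[B]_i$ otherwise. The matrices $B$ and $B^*$ are unknown, are supported on $\mathcal G$, and have columns of norm at most one.

We call $e=(i,u)\in[N]\times\{0,1\}$ a *mechanism*, with nominal weights $b_{(i,0)}=[B]_i$ and $b_{(i,1)}=[B^*]_i$. The intervention $a$ *uses* $(i,u)$ if $\mathbb 1\{i\in a\}=u$.

**Causal bandit model.** Let $\mu_a$ be the mean of $X_N$ under $B_a$, and let $a^*$ maximize it. In round $t$, the learner chooses $a(t)$ and observes the whole vector $X(t)$. The regret is

$$R(T)=\sum_{t=1}^T\big(\mu_{a^*}-\mu_{a(t)}\big). \tag{3}$$

This nominal regret is the quantity bounded in the proof of the upper bound in [1]. It measures whether the best nominal intervention is learned, and it excludes the direct effect of deviations on the rewards.

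## 3. Temporal Model Fluctuations

Fix $M\ge1$. A matrix is *admissible* if it is supported on $\mathcal G$ and its columns have norm at most $M$. Before round $t$, an adversary who knows the past chooses admissible matrices $\{D_a(t):a\in\mathcal A\}$. The learner then draws $a(t)$, fresh noise is drawn, and

$$X(t)=D_{a(t)}(t)^\top X(t)+\epsilon(t).$$

**Deviation frequency.** Node $i$ *deviates* in round $t$ if $[D_a(t)]_i\ne[B_a]_i$ for some $a$. We assume that

$$\#\{s\le t:\ i\text{ deviates in round }s\}\le C+\alpha t\qquad\text{for all } i \text{ and } t. \tag{4}$$

The case $\alpha=0$ is the deviation frequency measure of [1]. The learner knows $C,\alpha,d,L,M,\sigma$ and $T$.

**Two uniform bounds.** Put

$$m=\sum_{k=0}^L(M\sqrt d)^k,\qquad \ell=\sqrt{2d}\,m,\qquad \kappa=\frac{\sigma}{1+M\sqrt N}.$$

For an admissible $D$ and any noise vector in $[-1,1]^N$, induction on depth gives $|X_i|\le m$. Hence $|v^\top X|\le\ell\|v\|$ for every $2d$-sparse $v$. The characteristic function $\phi_D$ of $X$ satisfies

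$$|\phi_D(v)|\le(1+\kappa^2\|v\|^2)^{-1/2}. \tag{5}$$

To see this, write $v^\top X=c^\top\epsilon$ with $c=(I-D)^{-1}v$. Then $\|v\|\le(1+M\sqrt N)\|c\|$, and $\prod_j(1+\sigma^2c_j^2)\ge1+\sigma^2\|c\|^2$.

**Mixtures.** A *mixture* is a model $X=D^\top X+\epsilon$ in which $D$ is a random admissible matrix independent of $\epsilon$. The entries of $D$ may be dependent. Time averages of the data concentrate around expectations under the mixture that picks a past round uniformly at random. This mixture depends on the history, so we prove deterministic statements about all mixtures and apply them path by path.

## 4. Peak-LCB Algorithm

For the upper bounds, let $\alpha<1/2$ and $\gamma=(1/2-\alpha)/2$. In Sections 4 and 5 the learner knows a topological order of $\mathcal G$, which is implied by knowing $\mathcal G$. Let $\Theta_i$ be the set of $d$-sparse vectors of norm at most one that are supported on the predecessors of $i$.

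**Algorithm overview.** The residual $X_i-\theta^\top X$ equals $\epsilon_i$ when the current weights of node $i$ equal $\theta$. Otherwise it is $\epsilon_i$ plus an independent continuous variable, which damps its high frequencies. At a high frequency, the characteristic function of the residual therefore peaks near the weights that are used most often. The unknown factor $\varphi_i(\omega)$ is common to all $\theta$ and does not move the peak. We combine this estimator with successive elimination [17].

**Robust estimation.** Given a continuous function $\psi(\omega,\theta)$ and a level $\lambda\in(0,1)$, define

$$\hat\omega=\max\Big\{\omega\in\big[0,\tfrac1{\sigma\lambda}\big]:\max_{\theta\in\Theta_i}|\psi(\omega,\theta)|\ge\gamma\lambda\Big\},\qquad \hat b\in\arg\max_{\theta\in\Theta_i}|\psi(\hat\omega,\theta)|. \tag{6}$$

We set $\hat\omega=0$ if the set is empty. Each round $s$ is assigned to a uniformly random mechanism $e(s)$. For $e=(i,u)$, we apply (6) to

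$$\psi_{e,t}(\omega,\theta)=\frac{2N}{t}\sum_{s\le t}\mathbb 1\{e(s)=e\}\exp\big(\mathrm i\omega(X_i(s)-\theta^\top X(s))\big). \tag{7}$$

**Confidence radii.** With a sufficiently large absolute constant $c_0$, set

$$\tau_t=c_0\sqrt{\frac{Nd\log(mNT/\sigma)}{t}},\quad \rho_t=\frac{3\tau_t}{\gamma^2},\quad \zeta_t=\alpha+\frac Ct+2\rho_t,\quad \lambda_t=\frac{\rho_t}{\zeta_t},\quad K=\frac{100\,\ell}{(\kappa\gamma)^2}.$$

Let $t_0$ be the first $t$ with $C/t\le\gamma$ and $\rho_t\le1/4$. For $t\ge t_0$, we have

$$\alpha+C/t\le 1/2-\gamma,\qquad \zeta_t\le1,\qquad \rho_t\le\lambda_t\le1/2. \tag{8}$$

**Intervention selection.** Given estimates $\hat b_e$, we compute along the order

$$\hat x_{a,i}=\mathrm{clip}_{[-m,m]}\big(\nu_i+\hat b_{(i,\mathbb 1\{i\in a\})}^\top\hat x_a\big),\qquad \hat\mu_a=\hat x_{a,N}. \tag{9}$$

**Algorithm 1 (Peak-LCB).** Set $\mathcal A_1=\mathcal A$. For $t=1,\dots,T$:

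1. Call a mechanism *alive* if some intervention in $\mathcal A_t$ uses it. For every mechanism $e$, pick $a_e(t)\in\mathcal A_t$, choosing one that uses $e$ if $e$ is alive.
2. Draw $e(t)$ uniformly from the $2N$ mechanisms, and play $a_{e(t)}(t)$.
3. If $t<t_0$, set $\mathcal A_{t+1}=\mathcal A_t$ and go to the next round.
4. For every alive $e$, compute $(\hat\omega_e,\hat b_e)$ from (6) and (7) at level $\lambda_t$. Put $r_t=K\zeta_t/\min_e\hat\omega_e$.
5. Set $\mathcal A_{t+1}=\{a\in\mathcal A_t:\hat\mu_a\ge\max_{a'\in\mathcal A_t}\hat\mu_{a'}-2\ell m r_t\}$.

## 5. Regret Analysis

Both the upper and the lower bound are expressed through the *bandwidth* of the noise,

$$W_i(\lambda)=\max\{\omega\ge0:|\varphi_i(\omega)|\ge\lambda\},\qquad W(\lambda)=\min_iW_i(\lambda).$$

The algorithm does not know these functions.

### 5.1 Regret Upper Bound

We first show that bounded noise always has usable high frequencies.

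**Lemma 1 (Bandwidth).** *For $\lambda\in(0,1)$, we have $\log(1/\lambda)\le W_i(\lambda)\le1/(\sigma\lambda)$.*

*Proof.* The upper bound follows from (2). Let $w=W_i(\lambda)$ and $F(z)=\mathbb E\cos(\epsilon_i\sqrt{z^2+w^2})$. This function is entire of exponential type at most one, and it is bounded by $\lambda$ on the real line. Any such function satisfies $|F(\mathrm iy)|\le\lambda e^{|y|}$ [19, Ch. 6]. Since $F(\mathrm iw)=1$, the lower bound follows. ∎

The next lemma is the source of the threshold $1/2$.

**Lemma 2 (Peak localization).** *Consider a mixture and a vector $b\in\Theta_i$ with $\mathbb P([D]_i\ne b)\le q\le1/2-\gamma$. Let $\Psi(\omega,\theta)=\mathbb E\exp(\mathrm i\omega(X_i-\theta^\top X))$. Suppose that $|\psi-\Psi|\le\tau\le\gamma^2\lambda/3$ on $[0,1/(\sigma\lambda)]\times\Theta_i$. Then the estimator (6) satisfies*

$$\hat\omega\ge W_i(\lambda)\qquad\text{and}\qquad\|\hat b-b\|\le\frac{2}{\kappa\gamma\hat\omega}. \tag{10}$$

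*Suppose also that, on the same set,*

$$|(\psi-\Psi)(\omega,\theta)-(\psi-\Psi)(\omega,b)|\le\tau\ell\omega\|\theta-b\|. \tag{11}$$

*Then*

$$\|\hat b-b\|\le\frac{85\,\ell}{(\kappa\gamma)^2\,\hat\omega}\Big(q+\frac{3\tau}{2\gamma\lambda}\Big). \tag{12}$$

*Proof.* We have $X_i-\theta^\top X=\epsilon_i+([D]_i-\theta)^\top X$. The second term involves only predecessors of $i$, so it is independent of $\epsilon_i$. With $v=\omega(b-\theta)$ and $U=\omega([D]_i-b)$, this gives

$$\Psi(\omega,\theta)=\varphi_i(\omega)H(v),\qquad H(v)=\mathbb E\,\phi_D(v+U).$$

Let $p_0=\mathbb P([D]_i=b)\ge1/2+\gamma$. Then $|H|\le1$ and $|H(0)|\ge2p_0-1\ge2\gamma$.

*The frequency.* At $\omega=W_i(\lambda)$, we have $|\psi(\omega,b)|\ge2\gamma\lambda-\tau\ge\gamma\lambda$. Hence $\hat\omega\ge W_i(\lambda)$. At $\hat\omega$, we have $|\varphi_i(\hat\omega)|\ge\gamma\lambda-\tau\ge2\gamma\lambda/3$.

Fix $\omega=\hat\omega$, and write $\psi/\varphi_i(\hat\omega)=H+E$ as a function of $v$. Then $|E|\le\eta$, where $\eta=3\tau/(2\gamma\lambda)\le\gamma/2$. From now on let $v=\hat\omega(b-\hat b)$, which we may assume is non-zero. By the choice of $\hat b$,

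$$|H(v)+E(v)|\ge|H(0)+E(0)|. \tag{13}$$

*The coarse bound.* One of $\|U\|$ and $\|v+U\|$ is at least $\|v\|/2$. By (5),

$$|\phi_D(U)|+|\phi_D(v+U)|\le1+\frac2{\kappa\|v\|}.$$

Thus a deviation can lower the true peak or build a distant one, but it cannot do both. Splitting on the event $[D]_i=b$, we obtain

$$|H(0)|-|H(v)|\ge p_0\Big(1-\frac1{\kappa\|v\|}\Big)-(1-p_0)\Big(1+\frac2{\kappa\|v\|}\Big)\ge2\gamma-\frac2{\kappa\|v\|}.$$

By (13), the left side is at most $2\eta\le\gamma$. Hence $\kappa\|v\|\le2/\gamma$, which is (10).

*The refined bound.* Let $G(v)=\mathbb E[\phi_D(v)\mathbb 1\{[D]_i=b\}]$, $Q=H+E-G$, and $\zeta=q+\eta\le1/2$. Since $v$ is $2d$-sparse and (11) holds,

$$|G|\le1,\quad|Q|\le\zeta,\quad|G(v)-G(0)|\le\ell\|v\|,\quad|Q(v)-Q(0)|\le\zeta\ell\|v\|.$$

Squaring (13) and expanding $|G+Q|^2$ yields

$$p_0^2-|G(v)|^2\le(4\zeta+2\zeta^2)\,\ell\|v\|\le5\zeta\ell\|v\|.$$

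By (5) and the coarse bound,

$$p_0^2-|G(v)|^2\ge\frac{p_0^2\,\kappa^2\|v\|^2}{1+\kappa^2\|v\|^2}\ge\frac{\gamma^2\kappa^2\|v\|^2}{17}.$$

Together these give (12). ∎

Let $\Psi_{e,t}$ be the function $\Psi$ for the mixture that is uniform over the matrices $D_{a_e(s)}(s)$, $s\le t$. The following lemma is proved in Appendix A.

**Lemma 3 (Estimator concentration).** *With probability at least $1-1/T$, the following holds for all mechanisms $e$, all $t_0\le t\le T$, all $\omega\in[0,T/\sigma]$, and all $d$-sparse $\theta$ in the unit ball. We have $|\psi_{e,t}-\Psi_{e,t}|\le\tau_t$, and (11) holds with $\tau=\tau_t$ and $b=b_e$.*

**Lemma 4 (Error propagation).** *Let the estimates in (9) be $d$-sparse and supported on predecessors in some order, not necessarily a topological one. If $\|\hat b_e-b_e\|\le r$ for every $e$ used by $a$, then $|\hat\mu_a-\mu_a|\le\ell mr$.*

*Proof.* Let $x_a$ be the nominal mean vector, and let $e$ be the mechanism that $a$ uses at node $i$. Clipping does not increase the error, so

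$$|\hat x_{a,i}-x_{a,i}|\le|(\hat b_e-b_e)^\top\hat x_a|+|b_e^\top(\hat x_a-x_a)|\le\ell r+\sqrt d\max_{j\in\mathrm{pa}(i)}|\hat x_{a,j}-x_{a,j}|.$$

Induction on depth in $\mathcal G$ bounds the error by $\ell r\sum_{k=0}^Ld^{k/2}\le\ell mr$. ∎

**Theorem 5 (Regret upper bound).** *Under (4) with $\alpha<1/2$, Peak-LCB satisfies*

$$\mathbb E[R(T)]\le2m(t_0+1)+4\ell mK\sum_{t=t_0}^T\frac{\zeta_t}{W(\lambda_t)}.$$

*Proof.* Work on the event of Lemma 3, and let $t\ge t_0$. A mechanism $e=(i,u)$ that is alive at time $t$ was alive at all earlier times. By (4), its mixture has $\mathbb P([D]_i\ne b_e)\le\alpha+C/t$.

By (8), and since $1/(\sigma\lambda_t)\le T/\sigma$, Lemma 2 applies. Here $3\tau_t/(2\gamma\lambda_t)=\gamma\zeta_t/2\le\zeta_t/8$, so (10) and (12) give

$$\|\hat b_e-b_e\|\le r_t\le K\zeta_t/W(\lambda_t).$$

By Lemma 4, $a^*$ is never eliminated, and every $a\in\mathcal A_{t+1}$ has $\mu_{a^*}-\mu_a\le4\ell mr_t$. The first $t_0$ rounds and the failure event contribute at most $2m(t_0+1)$. ∎

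In the next statement, $O(\cdot)$ hides factors polynomial in $N$, $d$, $m$, $1/\sigma$ and $1/\gamma$.

**Corollary 6.** *For $\alpha<1/2$, Peak-LCB has all of the following guarantees.*

*(a) For all noise laws satisfying (2),*
$$\mathbb E[R(T)]=O\Big(C\log T+\sqrt{T\log T}+\frac{\alpha T}{\log(2+\alpha/\rho_T)}\Big).$$

*(b) If $W(\lambda)\ge c\lambda^{-1/p}$ for all $\lambda\le1/2$, where $p\ge1$, then $\mathbb E[R(T)]=\tilde O(C+c^{-1}T^{1-1/(2p)})$. The condition holds with $p=1$ if every noise density has bounded variation and at least one jump.*

*(c) If every suboptimal intervention has gap at least $\Delta$, then $\mathbb E[R(T)]=O(C+e^{16\ell mK/\Delta}\log T)$.*

*Proof.* Note that $t_0=O(C+\log T)$ and $\sum_{t\le T}\rho_t\le2T\rho_T$.

(a) Lemma 1 gives $W(\lambda_t)\ge\log(2+\alpha/\rho_t)$. The part $C/t+2\rho_t$ of $\zeta_t$ yields the first two terms. Since $x/\log(2+x)$ is increasing,
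$$\sum_{t\le T}\frac{\alpha}{\log(2+\alpha/\rho_t)}\le\frac{\alpha/\rho_T}{\log(2+\alpha/\rho_T)}\sum_{t\le T}\rho_t\le\frac{2\alpha T}{\log(2+\alpha/\rho_T)}.$$

(b) We have $\zeta_t/W(\lambda_t)\le\zeta_t^{1-1/p}\rho_t^{1/p}/c\le\rho_t^{1/p}/c$, and summing over $t$ gives the bound. For the last claim, $|\omega\varphi_i(\omega)|$ is the modulus of the Fourier transform of the finite measure $df_i$. By Wiener's lemma, its mean square over $[w,2w]$ tends to the sum of the squared jumps of $f_i$. Hence, for large $w$, this interval contains a point with $|\varphi_i(\omega)|\ge c'/w$.

(c) Considering the cases $\zeta_t\le\sqrt{\rho_t}$ and $\zeta_t>\sqrt{\rho_t}$ shows that $\zeta_t/\log(\zeta_t/\rho_t)\le2/\log(1/\rho_t)$. All suboptimal interventions are therefore eliminated once $t\ge t_0$ and $\rho_t<e^{-8\ell mK/\Delta}$. ∎

### 5.2 Regret Lower Bound

The lower bounds use the single edge $1\to N$, with all other nodes isolated and $\epsilon_1$ uniform on $[0,1]$.

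**Theorem 7 (Regret lower bound).** *Let $\sigma\le1/4$, $C\ge4$ and $\alpha\in(0,1]$. Fix any law of $\epsilon_N$ on $[-1,1]$ that satisfies (2). For every algorithm, even one that knows the graph and the noise laws, the worst-case expected regret is at least:*

*(a) $T/4$, if $\alpha\ge1/2$;*

*(b) $\alpha T\big/\big(160\,W_N(\sigma/(200T^2))\big)$;*

*(c) $\alpha T/4$, if (4) is replaced by the aggregate constraint $\sum_{s\le t}\max_a\|[D_a(s)-B_a]_i\|\le\alpha t$.*

*Proof.* Consider two instances with $B_{1N}=0$ and $B^*_{1N}=\pm h$. Intervening on node $N$ changes the nominal reward by $\pm h/2$. If the laws of the two histories are at total variation distance $V$, the two expected regrets sum to at least $hT(1-V)/2$. Hence one of them satisfies

$$\mathbb E[R(T)]\ge hT(1-V)/4. \tag{14}$$

For (a), take $h=1$, and let the actual interventional weight be $(-1)^t$ in both instances. For (c), take $h=\alpha$, and let that weight be zero. In both cases $V=0$. Part (b) is proved in Appendix B. ∎

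**Corollary 8.** *Let $C\ge4$ and $\alpha\in(0,1]$.*

*(a) For $\sigma\le1/4$, the minimax regret over all noise laws satisfying (2) is $\Omega(\alpha T/\log T)$.*

*(b) For every $p\ge1$, there are fixed noise laws, satisfying (2) for some $\sigma$ and the condition of Corollary 6(b), for which the minimax regret is $\Omega(\alpha T^{1-1/(2p)})$.*

The proof is in Appendix B.

### 5.3 Comparison with the Fixed-budget Setting

For $\alpha=0$, Corollary 6(a) recovers the order $\tilde O(\sqrt T+C)$ of [1, 2], although with larger graph-dependent factors. For $\alpha>0$, the total budget is linear in $T$, and those bounds are vacuous.

The constraint (4) is imposed at all times only to prevent the adversary from spending the budget at the start. If the goal is to recommend an intervention after $T$ rounds, it is enough that each node deviates at most $\alpha T$ times in total, as in the measure of [1]. Running the estimator once, at $t=T$ and without elimination, then gives an $O(1/\log T)$-optimal intervention by Lemmas 2–4.

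## 6. Unknown Causal Graph

The learner now knows no topological order. The usual tests for causal direction check that a regression residual is independent of the regressors. Under fluctuating weights, this independence fails even in the true direction, so a different test is needed.

### 6.1 Order Recovery

A *normalized monomial* in a set of nodes is a product $\prod_j(X_j/2m)^{k_j}$ over that set, with integers $k_j\ge0$. Put $Z=5/\sigma^2$. For a mixture and $i\in S\subseteq[N]$, define

$$J(i,S)=\min_{z\in\mathbb C,\ |z|\le Z}\ \sup_{u}\ \big|\mathbb E[e^{zX_i}u(X)]\big|, \tag{15}$$

where $u$ ranges over the normalized monomials in $S\setminus\{i\}$. Below, $c_1,c_2>0$ denote constants that depend only on $d,L,M,\sigma$. They may change from line to line.

**Lemma 9 (Sink test).** *Every mixture has the following properties.*

*(a) If no node of $S\setminus\{i\}$ is a descendant of $i$, then $J(i,S)=0$.*

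*(b) If the edge $(i,j)$ is the only directed path from $i$ to $j$, and $S$ contains $j$ and all its ancestors, then $\mathbb E|D_{ij}|\le c_1J(i,S)^{c_2}$.*

Part (a) holds at a complex zero of $\mathbb Ee^{z\epsilon_i}$. For part (b), expectations given a root are analytic in the value of that root. Extrapolating this value to zero deletes the root, whatever its random weights are. Repeating the step leaves two nodes, where a positivity argument applies. The proof is in Appendix C.

Every node with a child has one to which (b) applies, namely its first child in a topological order. So if each edge weight is non-zero with positive probability, *the sinks are exactly the nodes with $J(i,[N])=0$*. Removing sinks one at a time shows that the law of $X$ determines all topological orders.

Let $\hat J$ be (15) with the expectation replaced by the average over the first $n$ rounds. Starting from $S=[N]$, we repeatedly remove a node that minimizes $\hat J(i,S)$ and place it after all remaining nodes. This produces an order $\prec$. An edge $(i,j)$ is *backward* if $j\prec i$.

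**Theorem 10 (Order recovery).** *Let the first $n$ interventions be drawn independently from a fixed distribution, which may be concentrated on $\emptyset$. Let the adversary choose arbitrary admissible matrices, without the constraint (4). Let $\bar D=D_a(t)$, where $t$ is uniform on $[n]$ and $a$ is a fresh draw. For $\delta\le1/2$, with probability at least $1-\delta$, every backward edge satisfies*

$$\mathbb E_{t,a}|\bar D_{ij}|\le c_1\big(\log(N/\delta)/n\big)^{c_2}.$$

In particular, if every edge has average absolute weight at least $\beta$, then $\mathrm{poly}(1/\beta)\log(N/\delta)$ rounds give a topological order. The proof is in Appendix D.

### 6.2 Regret Bounds

**Theorem 11 (Unknown graph).** *Assume (4) with $\alpha<1/2$.*

*(a) There is an algorithm that knows neither the graph nor the noise laws and has regret $O(C+T/\log T)$ on all instances. The constant depends only on $N,d,L,M,\sigma,\gamma$.*

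*(b) Suppose that $\max\{|B_{ij}|,|B^*_{ij}|\}\ge\beta$ on every edge, for a known $\beta$. Then the bounds of Corollary 6 can be attained without the graph, with $C$ replaced by $n=\lceil C/\gamma+c_1\beta^{-1/c_2}\log(NT)\rceil$.*

The proof is in Appendix E. Combining Theorem 11(a), Corollary 8(a) and Theorem 7(a) gives the main result.

**Theorem 12 (Sharp threshold).** *Fix $N\ge2$, $d,L,M\ge1$, $\sigma\le1/4$, $C\ge4$ and $\alpha\in(0,1]$. The minimax regret over all graphs, weights, noise laws and adversaries of Sections 2 and 3 is $\Theta(T/\log T)$ if $\alpha<1/2$, and $\Theta(T)$ if $\alpha\ge1/2$. This holds whether or not the graph and the noise laws are revealed to the learner.*

Gaussian noise satisfies (2), and the proof of (10) does not use boundedness. On a known graph, the nominal weights thus remain identifiable under Gaussian noise for every $\alpha<1/2$. However, a Gaussian moment generating function has no zeros, and without the graph the threshold collapses.

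**Proposition 13 (Gaussian noise).** *Let $d\ge2$, $C\ge1$ and $\alpha\ge1/d$. There are two instances on $d+2$ nodes, with in-degree $d$ and independent Gaussian noise with the same means, such that any algorithm that is given neither the graph nor the noise variances has expected regret at least $T/(100d)$ on one of them.*

The proof is in Appendix F.

## 7. Concluding Remarks

A linear causal bandit with bounded continuous noise remains learnable as long as each mechanism is nominal in a fraction of the rounds bounded above one half. The system as a whole never has to be nominal, and neither the graph nor the noise laws have to be known. Below the threshold, the regret is set by the smoothness of the noise.

The results have three limitations. The noise laws must not fluctuate, and the weights must be chosen before the current noise is drawn. The rates are tight in $T$ but not in the graph parameters, and the exponent $c_2$ deteriorates quickly with $d$ and $L$. The algorithms use exhaustive search, over interventions as in [1] and also over candidate weights. Efficient algorithms, and the exact threshold for Gaussian noise on an unknown graph, remain open.

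## Appendix A. Proof of Lemma 3

Fix $e=(i,u)$ and $t\ge t_0$. Consider the functions

$$F(x)=\xi(x)\exp\big(\mathrm i\omega(x_i-\theta^\top x)\big),\qquad \xi(x)\in\{1,x_1/m,\dots,x_N/m\},$$

where $\omega\in[0,T/\sigma]$ and $\theta$ is $2d$-sparse with $\|\theta\|\le1$. The variables

$$2N\,\mathbb 1\{e(s)=e\}F(X(s))-\mathbb E_{D_{a_e(s)}(s)}F(X)$$

are martingale differences. They are bounded by $3N$ and have conditional variance at most $2N$. Since $\tau_t\le1$, Freedman's inequality [21] for the real and imaginary parts shows that their average over $s\le t$ exceeds $\tau_t/2$ in modulus with probability at most $4\exp(-t\tau_t^2/(72N))$.

This average is Lipschitz in $(\omega,\theta)$ with constant $(mNT/\sigma)^{O(1)}$, and $\tau_t\ge T^{-1/2}$. A net of $(mNT/\sigma)^{O(d)}$ points therefore approximates it within $\tau_t/2$. For large $c_0$, a union bound over the net and over $\xi,e,t$ bounds all averages by $\tau_t$ with probability at least $1-1/T$.

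The choice $\xi=1$ gives the first claim. The other choices give $|\partial_{\theta_j}(\psi_{e,t}-\Psi_{e,t})|\le\omega m\tau_t$. Integrating along the segment from $b_e$ to $\theta$, which consists of $2d$-sparse vectors in the unit ball, gives (11). ∎

## Appendix B. Proofs of Theorem 7(b) and Corollary 8

**Theorem 7(b).** Set

$$\lambda=\frac{\sigma}{200T^2},\quad w=W_N(\lambda),\quad k=\lceil\log(1/\lambda)\rceil,\quad A=\frac{k}{e^2w},\quad h=\frac{\alpha A}{4k}=\frac{\alpha}{4e^2w}.$$

By Lemma 1, $k\le2w$, so $A<1$.

*Two laws for the weight.* Let $P$ be a real polynomial of degree at most $k$ with $|P|\le1$ on $[-A,A]$. Bernstein's inequality $|P'(x)|\le k/\sqrt{A^2-x^2}$ [20] gives $|P(h)-P(-h)|\le4hk/A=\alpha$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $[-A,A]$, of total variation at most $\alpha$, such that $\int P\,d\chi=P(h)-P(-h)$ for all $P$ of degree at most $k$. Its positive and negative parts have the same mass $y\le\alpha/2$. Define

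$$\pi_+=\frac{\delta_h+\chi^-}{1+y},\qquad\pi_-=\frac{\delta_{-h}+\chi^+}{1+y}.$$

These probability measures have equal moments up to order $k$. In instance $\pm$, the adversary draws the interventional weight from $\pi_\pm$, independently in each round.

*Distance in one round.* For $|\omega|\le w$, Taylor's theorem shows that the characteristic functions of $\pi_\pm$ differ by at most $2(wA)^k/k!\le2e^{-k}\le2\lambda$. Given $X_1=x\in[0,1]$, let $g$ be the difference of the two densities of $X_N$ under intervention. Its Fourier transform is bounded by $2\min\{\lambda,1/(\sigma|\omega|)\}$. This follows from (2), from the preceding estimate when $|\omega|\le w$, and from $|\varphi_N(\omega)|\le\lambda$ when $|\omega|>w$. Since $g$ is supported on $[-2,2]$, Plancherel's theorem gives

$$\tfrac12\|g\|_1\le\|g\|_2\le\sqrt{8\lambda/(\pi\sigma)}\le1/(8T).$$

Coupling round by round shows that the two histories are at distance at most $1/8$.

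*The budget.* Each round deviates with probability at most $\alpha/2$. If $S_t$ counts the deviations, then $2^{S_t-\alpha t}$ is a supermartingale. So (4) is violated with probability at most $2^{-C}\le1/16$. The adversary suppresses any deviation that would violate (4), which leaves $V\le1/4$. By (14), the regret is at least $3hT/16\ge\alpha T/(160w)$. ∎

**Corollary 8(a).** Let $\epsilon_N$ be the sum of a uniform variable on $[-\frac12,\frac12]$ and $k$ uniform variables on $[-\frac1{2k},\frac1{2k}]$, all independent. It satisfies (2), and $|\varphi_N(\omega)|\le(2k/|\omega|)^k$. Hence $W_N(\lambda)\le2ek=O(\log T)$. ∎

**Corollary 8(b).** Fix an even $C^\infty$ density $g$ supported on $[-1,1]$. For $n\le\infty$, define the density

$$g_n(x)=g(x)\Big(1+\tfrac12\sum_{j=1}^n2^{-jp}\sin(2^jx)\Big)\ge g(x)/2.$$

Its Fourier transform is

$$\hat g_n(\omega)=\hat g(\omega)+\frac1{4\mathrm i}\sum_{j\le n}2^{-jp}\big(\hat g(\omega+2^j)-\hat g(\omega-2^j)\big).$$

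The function $\hat g$ decays faster than every power, which has three consequences.

- Uniformly in $n$, $|\hat g_n(\omega)|=O(|\omega|^{-p})$. Also $|\hat g_n|\le(1+|\hat g|)/2$, so (2) holds with a common $\sigma\le1/4$.
- We have $|\hat g_\infty(2^j)|=(\frac14+o(1))2^{-jp}$. So $g_\infty$ meets the condition of Corollary 6(b), as does the uniform law.
- For $|\omega|\ge2^{n+1}$, we have $|\hat g_n(\omega)|=O(2^{-nr})$ for every fixed $r$.

Let $n$ be the least integer with $2^{np}\ge4\sqrt T$. For large $T$, the bandwidth of $g_n$ at level $\lambda$ is at most $2^{n+1}=O(T^{1/(2p)})$. With noise density $g_n$, the construction above therefore has $h=\Omega(\alpha T^{-1/(2p)})$ and $V\le1/4$.

The chi-square divergence of $g_\infty$ from $g_n$ is at most $2^{-2np}/2\le1/(32T)$. By Pinsker's inequality, changing the noise density to $g_\infty$ moves each history by at most $1/8$ in total variation. The gaps do not change, so (14) applies with $V\le1/2$. ∎

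## Appendix C. Proof of Lemma 9

**Part (a).** Suppose that $\mathbb Ee^{z\epsilon_i}$ has no zero in $|z|\le Z$. Its logarithm is then analytic on this disc, vanishes at the origin, and has real part at most $Z$. By the Borel–Carathéodory inequality, its second Taylor coefficient is at most $2Z/Z^2=2\sigma^2/5$ in modulus. That coefficient is $\mathrm{Var}(\epsilon_i)/2\ge\sigma^2/2$, a contradiction.

Let $z$ be a zero in the disc. The variables $X_i-\epsilon_i$ and $X_{S\setminus\{i\}}$ are jointly independent of $\epsilon_i$. Every expectation in (15) therefore contains the factor $\mathbb Ee^{z\epsilon_i}=0$.

**Part (b).** Fix a minimizer $z$ in (15). Restrict the model to $j$ and its ancestors. This model has at most $\sum_{k=0}^Ld^k$ nodes, and $j$ is the only descendant of $i$ in it. Let $J\le\min\{J(i,S),e^{Zm}\}$ be the supremum in (15) for this model and this $z$.

*A polynomial inequality.* For a complex polynomial $P$ of degree at most $k$, let $\|P\|_1$ be the sum of the moduli of its coefficients. We claim that, for each node $r$,

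$$\|P\|_1^2\le2\,(80/\sigma)^{2k}\,\mathbb E|P(\epsilon_r)|^2. \tag{16}$$

The set $\mathcal E=\{x\in[-1,1]:|P(x)|^2\le2\,\mathbb E|P(\epsilon_r)|^2\}$ has probability at least $1/2$. Since $\int f_r^2\le1/(2\sigma)$, its Lebesgue measure $|\mathcal E|$ is at least $\sigma/2$. The Remez inequality [20] gives $\sup_{[-1,1]}|P|\le(8/|\mathcal E|)^k\sup_{\mathcal E}|P|$. On the unit circle, $|P|\le(1+\sqrt2)^k\sup_{[-1,1]}|P|$ by Bernstein's ellipse bound [20]. Cauchy's estimates then give $\|P\|_1\le5^k\sup_{[-1,1]}|P|$, and (16) follows.

*Step 1: deleting a root.* If the model has more than two nodes, it has a root $r\notin\{i,j\}$. To find one, start from any third node and follow parents.

For $x\in[-1,1]$, let $X(x)$ be the solution of the SEM with $\epsilon_r$ replaced by $x$. It is affine in $x$ and has entries bounded by $m$. Apart from coordinate $r$, the vector $X(0)$ follows the mixture with node $r$ deleted. Let $J'$ be the supremum for that smaller mixture at the same $z$.

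Fix $n\ge1$ and a normalized monomial $u$ of degree at most $n$ that involves neither $i$ nor $r$. Put $g(x)=\mathbb E[e^{zX_i(x)}u(X(x))]$. Since $X_r=\epsilon_r$ is independent of $D$ and of the other noise variables,

$$\big|\mathbb E[g(\epsilon_r)\,\epsilon_r^k]\big|\le(2m)^kJ\qquad\text{for all }k\ge0.$$

Truncating the exponential series after $n$ terms gives a polynomial $P$ of degree at most $2n$ with $|g-P|\le\xi_n$ on $[-1,1]$, where $\xi_n=e^{Zm}(Zm)^n/n!$. Expanding the factor $\bar P$ of $|P|^2$ in monomials gives

$$\mathbb E|P(\epsilon_r)|^2\le\|P\|_1\big((2m)^{2n}J+\xi_n\big).$$

Together with (16), this yields

$$|g(0)|\le\|P\|_1+\xi_n\le3\,(80/\sigma)^{4n}\big((2m)^{2n}J+\xi_n\big).$$

Monomials of degree above $n$ contribute at most $e^{Zm}2^{-n}$ to $J'$. Because $\xi_n$ decays faster than any exponential, there is a constant $c>1$ such that

$$J'\le c^nJ+c\,2^{-n}\qquad\text{for all }n\ge1.$$

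Choosing $n$ close to $\log(1/J)/\log(2c)$ gives $J'\le c_1J^{c_2}$. If $J=0$, let $n\to\infty$. If $J$ is not small, the bound follows from $J'\le e^{Zm}$.

The number of deletions is bounded in terms of $d$ and $L$. It therefore suffices to prove the claim for two nodes.

*Step 2: two nodes.* Now $X_i=\epsilon_i$ and $X_j=D_{ij}\epsilon_i+\epsilon_j$. Let $y=\mathrm{Im}\,z$ and $s_k=\mathbb E[\epsilon_i^ke^{z\epsilon_i}]$. Then

$$\mathrm{Re}\sum_{k\text{ even}}\frac{(\mathrm iy)^k}{k!}s_k=\mathbb E\big[e^{\epsilon_i\mathrm{Re}\,z}\cos^2(y\epsilon_i)\big]\ge e^{-Z}\min\Big\{\cos^21,\ \frac{1-(1+4\sigma^2)^{-1/2}}2\Big\}.$$

The first term of the minimum covers $|y|\le1$. The second covers $|y|>1$, by (2) and the identity $\mathbb E\cos^2(y\epsilon_i)=(1+\mathrm{Re}\,\varphi_i(2y))/2$.

Since $|y|\le Z$ and $|s_k|\le e^Z$, the series has uniformly small tails. Hence there are constants $k_0$ and $c'>0$, depending only on $\sigma$, such that $|s_{k_*}|\ge c'$ for some even $k_*\le k_0$. On the other hand,

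$$\mathbb E[e^{zX_i}X_j^n]=\sum_{k=0}^n\binom nk\,\mathbb E[\epsilon_j^{n-k}]\;\mathbb E[D_{ij}^k]\,s_k.$$

For $n\le k_0$, this is a unit triangular system with bounded coefficients in the unknowns $\mathbb E[D_{ij}^k]s_k$. Its left sides are at most $(2m)^{k_0}J$ in modulus. Hence $\mathbb E[D_{ij}^{k_*}]\le c_1J$.

If $k_*=0$, then $J\ge1/c_1$, and the claim follows from $|D_{ij}|\le M$. Otherwise, Jensen's inequality gives $\mathbb E|D_{ij}|\le(c_1J)^{1/k_*}$. ∎

## Appendix D. Proof of Theorem 10

All expectations refer to the mixture with weights $\bar D$.

*Concentration.* There are at most $N^k$ normalized monomials of degree $k\ge1$, and each is bounded by $2^{-k}$. Apply the Azuma–Hoeffding inequality to each one, with failure probability $2(\delta/N)^{3k}$. With probability at least $1-\delta$, every empirical average is then within $2\sqrt{\log(N/\delta)/n}$ of its expectation. Expanding $e^{zX_i}$ in powers of $X_i/2m$ gives, for all $i$ and $S$,

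$$|\hat J(i,S)-J(i,S)|\le\eta,\qquad\eta=2e^{2mZ}\sqrt{\log(N/\delta)/n}.$$

By Lemma 9(a), every set $S$ contains a node with $J(i,S)=0$, namely its last node in a topological order. Therefore $J(i,\{k:k\preceq i\})\le2\eta$ for every $i$.

*Backward edges are weak.* Fix a node, and let $A$ consist of this node and its ancestors. Restrict the model to $A$, and put

$$J^*=\max_{i\in A}J(i,\{k\in A:k\preceq i\})\le2\eta.$$

Suppose that the graph on $A$ has a backward edge. Let $i$ be the $\prec$-last tail of such an edge, and let $S=\{k\in A:k\preceq i\}$. The set $S$ is closed under taking parents, since an edge entering it would be backward with a later tail.

Node $i$ has a child in $S$. Let $j$ be the first such child in a topological order. Any other directed path from $i$ to $j$ would lie in $S$ and pass through an earlier child, so there is none. Lemma 9(b) gives $\mathbb E|\bar D_{ij}|\le c_1(J^*)^{c_2}$.

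Now delete this edge. Let $\tilde D$ and $\tilde X$ be the new weights and variables, and let $\mathbf e_j$ be the $j$-th basis vector. Then $X-\tilde X=(I-\tilde D^\top)^{-1}\mathbf e_j\bar D_{ij}X_i$, so

$$\|X-\tilde X\|_\infty\le m^2|\bar D_{ij}|. \tag{17}$$

The functions in (15) are $e^{Zm}(Z+1)$-Lipschitz in the maximum norm on $[-m,m]^A$. The new value of $J^*$ is therefore at most $c_1(J^*)^{c_2}$.

After at most $d|A|\le d\sum_{k=0}^Ld^k$ repetitions, no backward edge remains. Each deleted edge had $\mathbb E|\bar D_{ij}|\le c_1\eta^{c_2}$. Every edge of $\mathcal G$ lies in some such set $A$, which completes the proof. ∎

## Appendix E. Proof of Theorem 11

In both parts, the learner plays $a_0=\emptyset$ or $a_1=[N]$ according to a fair coin for $n$ rounds. It then computes $\prec$. We apply Theorem 10 with $\delta=1/T$, and we may assume that $n<T$.

**Part (b).** Since $n\ge C/\gamma$, each node is nominal in at least half of these rounds. Every edge thus has $\mathbb E|\bar D_{ij}|\ge\beta/4$. For the stated $n$, Theorem 10 shows that no edge is backward, with probability at least $1-1/T$. The remaining rounds satisfy (4) with $C+\alpha n\le2n$ in place of $C$. The learner runs Peak-LCB on them with the order $\prec$.

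**Part (a).** Take $n=\lceil C/\gamma+\sqrt T\rceil$. It suffices to treat large $T$. By Theorem 10, there is a constant $c\in(0,1/20)$, depending only on $d,L,M,\sigma$, such that all backward edges have $\mathbb E|\bar D_{ij}|\le T^{-3c}$ with probability at least $1-1/T$.

Define $\Theta_i$ using $\prec$. For each mechanism $e=(i,u)$, the learner applies (6) at level $\lambda=T^{-c}$ to

$$\psi(\omega,\theta)=\frac2n\sum_{t\le n}\mathbb 1\{a(t)=a_u\}\exp\big(\mathrm i\omega(X_i(t)-\theta^\top X(t))\big).$$

It then plays a maximizer of (9) in all remaining rounds.

Let $D^u$ be uniform over the matrices $D_{a_u}(t)$, $t\le n$. The argument of Appendix A is uniform over all supports of $\theta$, so it applies although $\prec$ depends on the data. With probability at least $1-1/T$, it places $\psi$ within $\tilde O(T^{-1/4})$ of the function $\Psi$ of the mixture $D^u$.

Obtain $\tilde D^u$ and $\tilde b_e$ from $D^u$ and $b_e$ by setting the weights of backward edges to zero. Then $\prec$ is a topological order for $\tilde D^u$, and $\mathbb P([\tilde D^u]_i\ne\tilde b_e)\le1/2-\gamma$. Backward edges have $\mathbb E|D^u_{jk}|\le2T^{-3c}$, and their nominal weights are at most twice this value. Hence $\|\tilde b_e-b_e\|=O(T^{-3c})$.

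By (17), for $\omega\le1/(\sigma\lambda)$, the removal changes $\Psi$ by $O(\omega T^{-3c})=O(T^{-2c})$. Lemma 2 thus applies to $\tilde D^u$ with $\tau=O(T^{-2c})\le\gamma^2\lambda/3$. By (10) and Lemma 1,

$$\|\hat b_e-b_e\|\le\frac{2}{\kappa\gamma c\log T}+O(T^{-3c}).$$

By Lemma 4, the chosen intervention has gap $O(1/\log T)$. Exploration and the failure events add at most $2m(n+2)$ to the regret. ∎

## Appendix F. Proof of Proposition 13

The nodes are a root $X_0\sim\mathcal N(1,1)$, a vector $Y\in\mathbb R^d$, and the reward node. Only interventions on the reward node change any weights.

Let $\eta=1/(10d)$ and $h=\eta/2$. Let $v=(v_1,\eta,\dots,\eta)$ be a unit vector with $v_1>0$, and put $p_i=1-2\sum_{k>i}v_k^2$. Then $p_0=-1$, and $p_i\in[0.995,1]$ for $i\ge1$.

Let $F$ be lower triangular with $F_{ii}=p_i$ and $F_{ij}=2v_iv_j$ for $j<i$. Direct calculation gives $v^\top F=v^\top$. For the reflection $Q=I-2vv^\top$, the matrix $F'=QF=F-2vv^\top$ is therefore upper triangular, with diagonal entries $p_{i-1}$. The two instances are

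$$FY=wX_0+\xi\qquad\text{and}\qquad F'Y=w'X_0+\xi',$$

where $\xi$ and $\xi'$ are standard Gaussian vectors independent of $X_0$. Dividing each row by its diagonal entry gives two SEMs with opposite orders on $Y$, in-degree $d$, and centered independent noise on $Y$.

The nominal values are $w=0$ and $w'=-2hv$. In a round $t\equiv k\pmod d$, the actual values are

$$w=(h/v_k)\,\mathbf e_k\qquad\text{and}\qquad w'=Qw=(h/v_k)\,\mathbf e_k-2hv.$$

In both instances only $Y_k$ deviates, so (4) holds with $C=1$ and $\alpha=1/d$. All columns have norm below one. Since $Q\xi$ is standard Gaussian, $(X_0,Y)$ has the same law in the two instances in every round.

The nominal mean of $Y_1$ is zero in the first instance. In the second, $F\,\mathbb EY=Q(-2hv)=2hv$, so $\mathbb EY_1=2g$ with $g=hv_1/p_1\ge1/(25d)$.

In both instances, let the reward be standard Gaussian noise without intervention, and that noise plus $(Y_1-gX_0)/2$ with intervention. The two histories then have the same law. The nominal effect of intervening is $-g/2$ in one instance and $g/2$ in the other. As in (14), one of them has expected regret at least $gT/4\ge T/(100d)$. ∎
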